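# Decentralized finite-element Kalman filtering of diffusive fields without local observability or weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field governed by a linear parabolic equation is to be estimated from linear point sensors by a network of nodes, each in charge of one subdomain. The finite-element Kalman filter of Battistelli, Chisci, Forti, Selleri and Pelosi is known to be stable if every subdomain is observable and a covariance boosting factor satisfies an implicit inequality. We show by example that there may be no stabilizing factor. We then modify the filter by using Robin transmission conditions and boosting the covariance only through the interface. Local Kalman corrections and one data exchange per time step are retained.

For coercive self-adjoint second-order operators, an explicit and always feasible tuning makes the local Riccati recursions converge and the error dynamics exponentially stable. This holds for every mesh, partition, time step and sensor layout. For the insulated heat equation with connected subdomains, one sensor in the whole domain suffices. The local covariances bound the noise-driven part of the error. In the coercive case with spatially white forcing, a damped exchange gives a decay rate independent of the mesh and of the number of nodes. Under further assumptions, which include constant coefficients, linear elements, vertex sensors and diagonal covariances, the relative loss with respect to the centralized Kalman filter decays exponentially with the distance from the subdomain boundary.

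**Index Terms.** Partition-based estimation; parabolic systems; finite elements; Riccati equations; passivity.

## I. Introduction

Sensor networks that monitor temperature or pollutant concentration over a large region lead to filtering problems whose dimension grows with the size of the region. A natural remedy is to give each processing node one subdomain and let it communicate with adjacent nodes only. The difficulty is that adjacent subdomains of a diffusive field are strongly coupled, and more so as the mesh is refined. Local filters that are stable in isolation need not remain stable once connected.

In [1], Battistelli, Chisci, Forti, Selleri and Pelosi combine local finite-element (FE) Kalman filters with the parallel Schwarz method. Each node performs $L$ prediction steps per sampling interval, with one exchange per step, and multiplies its propagated covariance by $\gamma^2$ at each step. Their main result [1, Theorem 2] gives convergence of the covariances and exponential stability of the error. It assumes a coercive self-adjoint operator, observability of every subdomain, and

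$$
\gamma^L>\big\|I+(\tilde A_D^L)^{-1}\tilde A_{F,L}\big\|. \tag{1}
$$

Here $\tilde A_D$ collects the isolated local dynamics and $\tilde A_{F,L}$ the couplings. The norm is defined through the limiting covariance, so both sides of (1) depend on $\gamma$.

Other partition-based filters also need a condition on the coupling. In [2], covariance bounds are obtained from coupled Riccati equations under a small-gain condition or a linear matrix inequality (LMI). In [3], boundedness of such equations is proved for weak coupling and, in the time-invariant case, characterized by a centralized LMI. In [4], local filters for advection-dominated flows are joined by an iterative Schwarz method. As for accuracy, spatial decay is known for optimal controllers of networked systems [5], [6], for PDE-constrained optimal control [7], and for Kalman covariances of weakly interacting blocks [8].

The present paper keeps the architecture of [1] but changes the treatment of the interfaces. Its contribution is threefold.

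First, for coercive second-order operators, both conclusions of [1, Theorem 2] are obtained without local observability. Condition (1) is replaced by explicit local inequalities that can always be met. The insulated heat equation, which is not coercive, is also covered if there is at least one sensor and the subdomains are connected. The analysis gives a covariance bound for the noise-driven error and, in the coercive case with white forcing and damping, a mesh-independent rate (Proposition 1, Theorem 1 and Corollary 1).

Second, for a constant-coefficient model with linear elements, vertex sensors and diagonal covariances, the filter is nearly optimal away from the subdomain boundaries (Theorem 2). The bound is relative to the centralized error. The number and precision of the sensors enter it only through the tuning condition.

Third, some change to the algorithm is necessary. On a locally observable heat equation, the filter of [1] can be unstable for every $\gamma\ge1$ (Proposition 2).

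Several ingredients are borrowed. Robin transmission conditions are due to Lions [9], and their non-iterative use in time stepping is analyzed in [10]. The exchange rule at cross points follows [11], [12]. Wave variables were used in [13] to make a delayed link passive. Supply rates that cancel over a network appear in [14], and Riccati recursions for costs with indefinite terms in [15]. The accuracy proof uses exponential weights in the manner of Combes and Thomas [16]. The new element is a local covariance recursion under which Kalman corrections preserve the passivity of each subdomain, together with the proof that this recursion never breaks down.

Sections II and III give the model and the centralized filter. Section IV describes the distributed filter and its tuning. Sections V and VI treat stability and accuracy, Section VII contains the counterexample, and Section VIII concludes.

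## II. Problem Formulation

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz domain. The field satisfies

$$
\frac{\partial x}{\partial t}-\nabla\cdot(\lambda\nabla x)+cx=f .
$$

On a possibly empty union of boundary faces we impose $x=0$, and elsewhere $\lambda\nabla x\cdot n+\nu x=0$. The coefficients are bounded, $\lambda$ is symmetric and uniformly positive definite, and $\nu\ge0$. Let $V\subset H^1(\Omega)$ be the subspace defined by the Dirichlet condition, and put

$$
\mathfrak a(x,y)=\int_\Omega(\lambda\nabla x\cdot\nabla y+cxy)+\int_{\partial\Omega}\nu xy,
\qquad
\mu_*=\min_{0\ne x\in V}\frac{\mathfrak a(x,x)}{\|x\|_{L^2}^2}.
$$

Finitely many sensors measure point values of $x$ in additive noise at the times $qL\delta$, $q\ge1$. The step $\delta>0$ and the integer $L\ge1$ are arbitrary.

The domain is meshed, and its elements are partitioned into subdomains $\Omega_1,\dots,\Omega_N$. An overlapping decomposition as in [1] gives such a partition once each element is assigned to one subdomain containing it. Each sensor reports to one node whose closed subdomain contains it. The following assumption is made.

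**B1.** One of the following holds:

- (a) the form is coercive, that is, $\mu_*>0$;
- (b) $c=0$, $\nu=0$, there is no Dirichlet boundary, each $\Omega_m$ is connected, and there is at least one sensor.

Case (a) is assumption A1 of [1] for this class of operators. For $c\ge0$ and connected subdomains, B1 excludes only an insulated body without sensors. There a constant offset is both persistent and invisible, so no estimator can converge.

We write $|x|_A^2=x^TAx$, and matrix inequalities are in the semidefinite sense.

## III. Centralized Finite Element Kalman Filter

Let $\{\phi_i\}$ be a conforming Lagrange basis, whose nodal points will be called vertices. Let $M$ be the mass matrix, $S$ the matrix of $\mathfrak a$, and $G=M+\delta S$. The backward Euler model is

$$
Gx_k=Mx_{k-1}+\delta u_k+w_k,\qquad y_k=C_kx_k+v_k. \tag{2}
$$

Here $u_k$ is known, $C_k=C$ if $L$ divides $k$, and $C_k=0$ otherwise. As in [1], $w_k$ may include discretization errors.

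The centralized filter is the Kalman filter for (2) with noise covariances $W,R>0$ and initial covariance $P_0^c>0$. Put $H_k=C_k^TR^{-1}C_k$. We use the elementary identity

$$
\min_\xi\big\{|\xi|^2_{P^{-1}}+|q-M\xi|^2_{W^{-1}}\big\}=|q|^2_{(MPM+W)^{-1}}. \tag{3}
$$

Applied recursively, it gives the least-squares description of the corrected covariance $P_k^c$:

$$
g^TP_k^cg=\max_{\xi_0,\dots,\xi_k}\Big\{2g^T\xi_k-|\xi_0|^2_{(P_0^c)^{-1}}-\sum_{j=1}^k\big(|G\xi_j-M\xi_{j-1}|^2_{W^{-1}}+|\xi_j|^2_{H_j}\big)\Big\}. \tag{4}
$$

## IV. Distributed Finite Element Kalman Filter

Let $T^m$ restrict a global vector to the vertices of $\overline\Omega_m$. Let $E^m$ select the *interface* entries of a local vector, namely those shared with another node. Thus $E^m(E^m)^T=I$.

Integration over $\Omega_m$ gives mass matrices $M^m>0$ with $M=\sum_m(T^m)^TM^mT^m$. A *splitting* is any family of symmetric matrices $S^m$ with

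$$
S=\sum_m(T^m)^TS^mT^m .
$$

The *natural* splitting restricts the integrals in $\mathfrak a$ to $\Omega_m$ and $\partial\Omega\cap\partial\Omega_m$.

Put $G^m=M^m+\delta S^m$, and write $u_k=\sum_m(T^m)^Tu_k^m$ and $w_k=\sum_m(T^m)^Tw^m_k$. Node $m$ observes $y_k^m=C_k^mT^mx_k+v_k^m$ and is given matrices $W^m,R^m,P_0^m>0$. Set $H_k^m=(C_k^m)^T(R^m)^{-1}C_k^m$, and let $H^m$ be its value at sampling instants. For a node without sensors, $H^m=0$.

### A. Implementation

For a stacked vector $b=\mathrm{col}\{b^m\}$ of interface values, define $\Pi b$ as follows. At each shared vertex, every node's entry is replaced by twice the mean of the entries at that vertex, minus the entry itself. The matrix $\Pi$ is an orthogonal reflection, and applying it takes one exchange between nodes that share a vertex.

The filter has a Robin parameter $z>0$, a damping factor $\rho\in(0,1]$ and a boosting parameter $\kappa>0$. A superscript minus denotes a predicted quantity.

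**Algorithm 1.** Start from $\hat x_0^m$, $P_0^m$ and $\hat b_0=0$. For $k\ge1$, perform the following steps. Steps 2 and 3 are local, and the index $m$ is omitted in them.

1. *Exchange.* Set $\hat a_k=\rho\,\Pi\hat b_{k-1}$.

2. *Prediction.* Compute $\hat x_k^-$ and $\hat b_k$ from
$$
(G+zE^TE)\hat x_k^-=M\hat x_{k-1}+\delta u_k+\sqrt{2z}\,E^T\hat a_k,\qquad
\hat b_k=\sqrt{2z}\,E\hat x_k^--\hat a_k .
$$
With $Y_k=MP_{k-1}M+W$ and $F_k=E(Y_k^{-1}G-\kappa I)$, set
$$
(P_k^-)^{-1}=GY_k^{-1}G-F_k^T\big(EY_k^{-1}E^T\big)^{-1}F_k . \tag{5}
$$

3. *Correction.* Set
$$
P_k^{-1}=(P_k^-)^{-1}+H_k,\qquad
\hat x_k=\hat x_k^-+P_kC_k^TR^{-1}(y_k-C_k\hat x_k^-).
$$

The first term in (5) is the usual Kalman prediction in information form. The second takes the place of the factor $\gamma$, and its rank is at most the number of interface vertices. A message contains one number per shared vertex. No covariances or measurements are transmitted.

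### B. Choice of the boosting parameter

Given a splitting, call $\kappa$ *admissible* if for each node there is $\mu_m>0$ such that

$$
\kappa W^m\le\mu_m\delta M^m,\qquad (P_0^m)^{-1}\ge3\kappa M^m, \tag{6}
$$

and, with $\hat S^m=S^m+\mu_mM^m$, at least one of the following holds:

$$
S^m\ge4\mu_mM^m; \tag{7a}
$$

$$
\hat S^m\ge0,\qquad \delta\hat S^m+\kappa^{-1}H^m\ge10\mu_m\delta L\,M^m,\qquad 20\mu_m\delta L^2\le1. \tag{7b}
$$

These conditions involve no Riccati solution, and they remain true when $\kappa$ is decreased. They imply $G^m>0$, so the linear system in step 2 is solvable.

**Proposition 1.** Under B1 there is a splitting for which, whatever $W^m,R^m,P_0^m>0$, every sufficiently small $\kappa$ is admissible. In case (a), it can be chosen with $S^m\ge\mu_*M^m$ for all $m$.

*Proof:* Once the $\mu_m$ are fixed, (6) holds for small $\kappa$. It remains to arrange (7a) or (7b).

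In case (a) we use Jacobi's classical ground-state substitution. Let $\psi\ge0$ attain $\mu_*$. By Harnack's inequality, $\psi>0$ in $\Omega$. For an FE function $x$ and $\epsilon>0$, testing the eigenvalue equation with $x^2/(\psi+\epsilon)\in V$ gives

$$
\int_\Omega\Big|\nabla x-\frac{x\nabla\psi}{\psi+\epsilon}\Big|_\lambda^2
=\int_\Omega|\nabla x|^2_\lambda+\int_\Omega\frac{(c-\mu_*)\psi x^2}{\psi+\epsilon}+\int_{\partial\Omega}\frac{\nu\psi x^2}{\psi+\epsilon}.
$$

The right side is bounded as $\epsilon\to0$, so $x\nabla\psi/\psi\in L^2$ by monotone convergence. Dominated convergence then yields

$$
\mathfrak a(x,x)=\int_\Omega\Big(\Big|\nabla x-\frac{x\nabla\psi}{\psi}\Big|^2_\lambda+\mu_*x^2\Big)+\int_{\partial\Omega\cap\{\psi=0\}}\nu x^2 .
$$

Restricting these integrals to the subdomains defines a splitting with $S^m\ge\mu_*M^m$. Thus (7a) holds with $\mu_m=\mu_*/4$.

In case (b), start from the natural splitting $S_0^m$. Each $S_0^m$ is semidefinite, with kernel spanned by the all-ones vector $\mathbf 1$. Join two nodes if they share a vertex, and take a spanning tree rooted at a node that has a sensor. For each other node $m$, let $n_m$ be the size of its subtree and choose a vertex shared with its parent. Add $\epsilon n_m$ to the corresponding diagonal entry at node $m$, and subtract it at the parent.

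This gives a splitting $S^m=S_0^m+\epsilon\Delta^m$ with $\mathbf 1^T\Delta^m\mathbf 1=1$ at every non-root node. For small $\epsilon>0$, those nodes have $S^m>0$ and therefore satisfy (7a).

At the root, $C^m\mathbf 1\ne0$, so $\delta S_0^m+(C^m)^TC^m>0$. Fix $\mu_m$ so that this matrix dominates $10\mu_m\delta LM^m$ and $20\mu_m\delta L^2\le1$. Take $\epsilon$ small enough that also $\epsilon\Delta^m\ge-\mu_mM^m$. Then $\hat S^m\ge S_0^m$, and (7b) holds as soon as $\kappa R^m\le I$. ∎

**Remark 1.** The ground state or the spanning tree is computed once, off-line, and often neither is needed. If $c\ge c_{\min}>0$, the natural splitting satisfies (7a). If $c\ge0$ and every subdomain is connected and has a sensor, the argument used at the root applies to every node with $\epsilon=0$.

## V. Stability Analysis

We first derive the error equations. By (2), the local residuals

$$
G^mT^mx_k-M^mT^mx_{k-1}-\delta u_k^m-w_k^m
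$$

assemble to zero. They therefore have the form $(E^m)^T\eta_k^m$, where the fluxes $\eta_k^m$ sum to zero at each shared vertex. Define

$$
a_k^m=\frac{zE^mT^mx_k+\eta_k^m}{\sqrt{2z}},\qquad
b_k^m=\frac{zE^mT^mx_k-\eta_k^m}{\sqrt{2z}}\qquad(k\ge1),
$$

and $a_0=b_0=0$. Then $a_k=\Pi b_k$. The filter quantities $\hat a_k^m,\hat b_k^m$ are given by the same formulas in terms of $\hat x_k^{m,-}$ and $\hat\eta_k^m=\sqrt{2z}\,\hat a^m_k-zE^m\hat x_k^{m,-}$.

Let $e_k^m=T^mx_k-\hat x_k^m$ and $e_k^{m,-}=T^mx_k-\hat x_k^{m,-}$. Let a tilde denote a true interface quantity minus its estimate. At each node,

$$
Ge_k^-=Me_{k-1}+w_k+E^T\tilde\eta_k,\qquad
P_k^{-1}e_k=(P_k^-)^{-1}e_k^--C_k^TR^{-1}v_k, \tag{8}
$$

$$
|\tilde a_k|^2-|\tilde b_k|^2=2\tilde\eta_k^TEe_k^- . \tag{9}
$$

The nodes are coupled by

$$
\tilde a_k=\rho\,\Pi\tilde b_{k-1}+\tau_k,\qquad \tau_k=a_k-\rho a_{k-1}. \tag{10}
$$

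The term $\tau_k$ is the truncation error caused by delayed, possibly damped, interface data. It plays the same role as the time-discretization error in [1], and it does not depend on the estimates or the sensors.

The error system is linear, with state $(e_k,\tilde b_k)$ and inputs $w,v,\tau$. Write $e_k=e_k^{\rm n}+e_k^\tau$, where $e^{\rm n}$ is the response to $e_0,w,v$ and $e^\tau$ is the response to $\tau$. Put

$$
\|e\|^2=\sum_m|e^m|^2_{M^m},\qquad
\mathcal E_k=\sum_m|e_k^m|^2_{(P_k^m)^{-1}},\qquad
\mathcal V_k=\mathcal E_k+\kappa|\tilde b_k|^2 .
$$

Thus $\|e\|$ is the $L^2(\Omega)$ norm of the error field. Finally, fix $\beta>0$ such that $\kappa W^m\ge\beta\delta M^m$ for all $m$.

**Theorem 1.** Let $\kappa$ be admissible, as can always be arranged under B1. Then the following hold for all $z>0$ and $\rho\in(0,1]$.

1. Algorithm 1 is well defined, and $0<P_k^m\le P_k^{m,-}\le(\kappa M^m)^{-1}$. As $q\to\infty$, $P^m_{qL}$ converges geometrically to a positive definite limit independent of $P_0^m$.

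2. The error dynamics is exponentially stable. With zero inputs,
$$
\mathcal V_k\le\chi^{2(k-j-1)}\mathcal V_j\qquad(k>j), \tag{11}
$$
where $\chi<1$ depends only on $\beta\delta$ and on the maximum over $m$ of a constant determined by $z,M^m,G^m,E^m$. Moreover,
$$
\mathcal V_k\le\max\{\rho^2,(1+\beta\delta)^{-1}\}\,\mathcal V_{k-1}. \tag{12}
$$

3. Suppose that $e_0,w_1,v_1,w_2,v_2,\dots$, stacked over the nodes, are zero-mean and mutually uncorrelated. Suppose also that their covariances are at most $\mathrm{diag}(P_0^m)$, $\mathrm{diag}(W^m)$ and $\mathrm{diag}(R^m)$, respectively. Then
$$
\mathbb E\big[e_k^{\rm n}(e_k^{\rm n})^T\big]\le\mathrm{diag}(P_k^1,\dots,P_k^N),
\qquad
\|e_k^\tau\|\le\sum_{j=1}^k\chi^{(k-j-2)_+}|\tau_j| . \tag{13}
$$

The proof rests on a local analogue of (4). Fix a node and omit its index. For a trajectory $X=(\xi_0,\dots,\xi_k,\zeta_1,\dots,\zeta_k)$ of states and interface fluxes, define

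$$
r_j=r_j(X)=G\xi_j-M\xi_{j-1}-E^T\zeta_j,
$$

$$
J_k(X)=|\xi_0|^2_{P_0^{-1}}+\sum_{j=1}^k\big(|r_j|^2_{W^{-1}}+2\kappa\,\zeta_j^TE\xi_j+|\xi_j|^2_{H_j}\big).
$$

The interface term has no sign. Nevertheless $J_k$ is positive definite.

**Lemma 1.** If $\kappa$ is admissible and $k\ge1$, then

$$
J_k(X)-|\xi_k|^2_{H_k}\ge\kappa|\xi_0|_M^2+\kappa|\xi_k|_M^2
+\sum_{j=1}^k\Big(\tfrac12|r_j|^2_{W^{-1}}+\tfrac\kappa2|\xi_j-\xi_{j-1}|_M^2+\kappa\delta|\xi_j|^2_{S+2\mu M}\Big). \tag{14}
$$

The covariance recursion is well defined, and

$$
|x|^2_{P_k^{-1}}=\min_{\xi_k=x}J_k(X),\qquad
(P_k^-)^{-1}\ge\kappa(G+2\mu\delta M)\ge\kappa M. \tag{15}
$$

*Proof:* Multiplying the definition of $r_j$ by $2\xi_j^T$ gives

$$
2\zeta_j^TE\xi_j=|\xi_j|_M^2-|\xi_{j-1}|_M^2+|\xi_j-\xi_{j-1}|_M^2+2\delta\,\xi_j^TS\xi_j-2r_j^T\xi_j .
$$

By (6), $2\kappa r_j^T\xi_j\le\frac12|r_j|^2_{W^{-1}}+2\kappa\mu\delta|\xi_j|_M^2$. Hence

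$$
\begin{aligned}
J_k\ge{}&|\xi_0|^2_{P_0^{-1}-\kappa M}+\kappa|\xi_k|_M^2\\
&+\sum_{j=1}^k\Big(\tfrac12|r_j|^2_{W^{-1}}+\kappa|\xi_j-\xi_{j-1}|_M^2+2\kappa\delta|\xi_j|^2_{\hat S}+|\xi_j|^2_{H_j}-4\kappa\mu\delta|\xi_j|_M^2\Big).
\end{aligned} \tag{16}
$$

We claim that

$$
5\mu\delta\sum_{j=1}^k|\xi_j|_M^2\le|\xi_0|_M^2+\sum_{j=1}^k\Big(\tfrac12|\xi_j-\xi_{j-1}|_M^2+\delta|\xi_j|^2_{\hat S}\Big)+\frac1\kappa\sum_{j=1}^{k-1}|\xi_j|^2_{H_j}. \tag{17}
$$

Under (7a) this follows from $\hat S\ge5\mu M$. Under (7b), divide $\{1,\dots,k\}$ into blocks $I=\{s+1,\dots,\min(s+L,k)\}$, where $s<k$ is a multiple of $L$. The Cauchy–Schwarz inequality gives

$$
5\mu\delta\sum_{j\in I}|\xi_j|_M^2\le10\mu\delta L|\xi_s|_M^2+10\mu\delta L^2\sum_{j\in I}|\xi_j-\xi_{j-1}|_M^2 . \tag{18}
$$

The first term on the right is at most $|\xi_0|_M^2$ if $s=0$, and at most $\delta|\xi_s|^2_{\hat S}+\kappa^{-1}|\xi_s|^2_H$ otherwise. The second coefficient is at most $1/2$. Summing over the blocks proves (17). Now (14) follows from (16), (17) and $P_0^{-1}\ge3\kappa M$.

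Suppose inductively that $P_{k-1}>0$ and that the first formula in (15) holds at time $k-1$. Completing the square in $\zeta$ and using (3), the quadratic form of the right side of (5) at $x$ equals

$$
\begin{aligned}
&\min_\zeta\big\{|Gx-E^T\zeta|^2_{Y_k^{-1}}+2\kappa\zeta^TEx\big\}\\
&\quad=\min_{\xi,\zeta}\big\{|\xi|^2_{P_{k-1}^{-1}}+|Gx-M\xi-E^T\zeta|^2_{W^{-1}}+2\kappa\zeta^TEx\big\}.
\end{aligned} \tag{19}
$$

By the induction hypothesis, this is the minimum of $J_k-|\xi_k|^2_{H_k}$ subject to $\xi_k=x$. Since $S+2\mu M>0$, (14) bounds it below by $\kappa|x|^2_{G+2\mu\delta M}$. Adding $|x|^2_{H_k}$ completes the induction. ∎

*Proof of Theorem 1:*

*Part 1.* The bounds follow from Lemma 1. For convergence we use a standard contraction argument for monotone concave maps. Given $U\ge0$, replace $P_0^{-1}$ by $U+\kappa M$ in $J_L$ and define $\Phi(U)$ by

$$
x^T\Phi(U)x=\min_{\xi_L=x}J_L(X)-\kappa|x|_M^2 .
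$$

By (19), the matrices $U_q=P_{qL}^{-1}-\kappa M$ satisfy $U_{q+1}=\Phi(U_q)$.

For $I=\{1,\dots,L\}$, inequality (18) also holds with $\xi_L$ in place of $\xi_s$. Thus (17) holds for $k=L$ without the term $|\xi_0|_M^2$, provided its last sum includes $j=L$. With (16), this gives $\Phi(U)\ge\kappa\mu\delta M$. Restricting the minimum to $\xi_0=0$ gives $\Phi(U)\le\bar\Phi$, with $\bar\Phi$ independent of $U$. Hence there is $\theta_0\in(0,1)$ such that $\Phi(0)\ge\theta_0\Phi(U)$ for all $U\ge0$.

As a minimum of nondecreasing affine functions, $\Phi$ is monotone and concave. If $U'\ge tU$ with $t\in[0,1]$, then

$$
\Phi(U')\ge t\Phi(U)+(1-t)\Phi(0)\ge\big(t+(1-t)\theta_0\big)\Phi(U).
$$

Iterating from $t=0$ and exchanging $U$ and $U'$ gives

$$
\pm\big(\Phi^q(U)-\Phi^q(U')\big)\le(1-\theta_0)^q\,\bar\Phi\qquad(U,U'\ge0,\ q\ge1).
$$

Taking $U'$ to be an iterate of $U$ shows that $U_q$ converges geometrically. The same inequality shows that the limit does not depend on $U_0$.

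*Part 2.* Define $\mathcal E_k^-$ with predicted errors and covariances, and put $\mathcal V_k^-=\mathcal E_k^-+\kappa|\tilde b_k|^2$. In the first line of (19), take $x=e_k^-$ and $\zeta=\tilde\eta_k$. Using (8), (9) and summing over the nodes,

$$
\mathcal V_k^-\le\sum_m|M^me^m_{k-1}+w_k^m|^2_{(Y_k^m)^{-1}}+\kappa|\tilde a_k|^2 . \tag{20}
$$

Multiply the second equation in (8) by $e_k^T$ and apply the Cauchy–Schwarz inequality. Since $P_k^{-1}=(P_k^-)^{-1}+H_k$, this gives

$$
\mathcal E_k\le\mathcal E_k^-+\sum_m|v_k^m|^2_{(R^m)^{-1}} . \tag{21}
$$

Now let the inputs vanish. At each node, $MP_{k-1}M\le M/\kappa\le W/(\beta\delta)$, so $Y_k\ge(1+\beta\delta)MP_{k-1}M$. Because $\Pi$ is orthogonal, (10), (20) and (21) yield

$$
\mathcal V_k\le\mathcal V_k^-\le\frac{\mathcal E_{k-1}}{1+\beta\delta}+\rho^2\kappa|\tilde b_{k-1}|^2 . \tag{22}
$$

This proves (12).

To include $\rho=1$, put $\theta=\beta\delta/(1+\beta\delta)$. Applying (22) twice and using $\mathcal E_k\le\mathcal E_k^-$,

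$$
\mathcal V_{k+1}\le\mathcal V_k^--\theta\mathcal E_k^-\le\mathcal V_{k-1}-\theta(\mathcal E_{k-1}+\mathcal E_k^-).
$$

By (8), at each node $\sqrt{2z}\,\tilde b_k=E\big((zI-G)e_k^-+Me_{k-1}\big)$. Hence $|\tilde b_k|^2\le c_0(\|e_k^-\|^2+\|e_{k-1}\|^2)$, where $c_0$ is a maximum of local constants. By (15),

$$
\mathcal V_{k+1}\le\mathcal V_k^-\le(1+c_0)(\mathcal E_{k-1}+\mathcal E_k^-).
$$

The last two displays give $\mathcal V_{k+1}\le\chi^4\mathcal V_{k-1}$ with $\chi^{-4}=1+\theta/(1+c_0)$. Since $\mathcal V_k$ is nonincreasing, (11) follows. Finally, $\kappa M\le P_k^{-1}\le GW^{-1}G+H$ for $k\ge1$. Thus $\mathcal V_k$ is uniformly equivalent to the squared norm of the error state.

*Part 3.* For $\tau=0$, relations (3), (20) and (21), together with $\tilde b_0=0$, imply

$$
\mathcal E_k\le\mathcal E_0+\sum_{j=1}^k\sum_m\big(|w_j^m|^2_{(W^m)^{-1}}+|v_j^m|^2_{(R^m)^{-1}}\big).
$$

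Normalize $e_0,w_j,v_j$ and $e_k^{\rm n}$ by the inverse square roots of the corresponding block-diagonal covariances. The inequality says that the linear map from the normalized data to the normalized error has norm at most one. The normalized data have covariance at most $I$, and so does the normalized error. This is the first bound in (13).

For the response to a single $\tau_j$, (20) gives $\mathcal V_j^-\le\kappa|\tau_j|^2$. By (11) and (22),

$$
\mathcal V_k\le\mathcal V_k^-\le\kappa\chi^{2(k-j-2)_+}|\tau_j|^2\qquad(k\ge j). \tag{23}
$$

The second bound follows by superposition and $\kappa\|e_k\|^2\le\mathcal V_k$. ∎

Space-time white forcing of intensity $\sigma^2$ corresponds to $W^m=\sigma^2\delta M^m$. In this case all constants can be made explicit.

**Corollary 1.** Assume B1(a), and use the splitting of Proposition 1 with

$$
W^m=\sigma^2\delta M^m,\qquad\kappa=\frac{\mu_*}{4\sigma^2},\qquad P_0^m=(3\kappa M^m)^{-1},\qquad\rho^2=\frac1{1+\mu_*\delta/4}.
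$$

Then, for every mesh, partition, sensor layout, $\delta$, $L$ and $z$, the unforced error satisfies

$$
\|e_k\|^2\le3\,(1+\mu_*\delta/4)^{-k}\,\|e_0\|^2 .
$$

*Proof:* Conditions (6) and (7a) hold with $\mu_m=\mu_*/4$, and one may take $\beta=\mu_*/4$. Apply (12) with $\mathcal V_0=3\kappa\|e_0\|^2$. ∎

**Remark 2.** If $\rho=1$, then $\tau_k=0$ for $k\ge2$ whenever the field and the input are constant and noise-free. Such fields are therefore recovered exactly in the limit. For a smooth noise-free field on a fixed mesh, take $z$ proportional to $\delta$ and $1-\rho=O(\delta)$. Then $\tau_1=O(\delta^{1/2})$ and $\tau_k=O(\delta^{3/2})$ for $k\ge2$. By (13), $\|e^\tau_k\|=O(\delta^{1/2})$ on bounded time intervals. No counterpart of the zero-stability condition in [1, Theorem 1] is needed.

## VI. Accuracy Analysis

Stability alone does not show that the measurements are used well. We now compare Algorithm 1 with the centralized filter, in the following more specific setting.

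**B2.**

- The coefficients $\lambda>0$ and $c\ge0$ are scalar constants, and the splitting is the natural one.
- The elements are linear, shape-regular simplices of diameter at most $h$, and adjacent elements have comparable sizes.
- The sensors are at vertices, and $R^m$ and $P_0^m$ are diagonal.
- $W^m=\sigma^2\delta D^m$, where $D^m=\mathrm{diag}(\int_{\Omega_m}\phi_i)$ is the lumped mass matrix.
- All nodes start from one global estimate, whose error has covariance $P_0^c=(\sum_m(T^m)^T(P_0^m)^{-1}T^m)^{-1}$. This error and all $w_k^m,v_k^m$ are zero-mean and mutually uncorrelated, and the noises have covariances $W^m,R^m$.

The centralized filter then uses $W=\sum_m(T^m)^TW^mT^m$ and all the sensors. Since $M^m\le D^m\le(d+2)M^m$, we may take $\beta=\kappa\sigma^2$, and (6) gives $\beta\le\mu_m$. Define a length $\ell$ by

$$
\beta\ell^2=\lambda+h^2(c+1/\delta).
$$

Suppose also that $\mathbb E[\tau_k\tau_k^T]\le\bar\tau^2I$ for all $k$. Such a bound exists, for example, when the form is coercive and the input is bounded. Put $\Gamma=3\sqrt\kappa\,\bar\tau/(1-\chi)$.

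**Theorem 2.** Assume B2, let $\kappa$ be admissible, and let $\beta\delta\le1$. There are $c_1,\alpha>0$, depending only on $d$ and the mesh regularity, with the following property. Let $g$ be a vector at node $m$, supported on vertices at distance at least $\omega\ge c_1\ell$ from $\partial\Omega_m$. Let $p^c=g^TT^mP_k^c(T^m)^Tg$ be the corresponding centralized error variance. Then, for every $k\ge1$,

$$
\mathbb E\big[(g^Te_k^{{\rm n},m})^2\big]\le g^TP_k^mg\le\big(1+c_1e^{-2\alpha\omega/\ell}\big)\,p^c, \tag{24}
$$

and the total error satisfies

$$
\mathbb E\big[(g^Te_k^m)^2\big]^{1/2}\le\Big(1+c_1\Big(1+\frac{\Gamma}{\beta\delta}\Big)e^{-\alpha\omega/\ell}\Big)\sqrt{p^c}. \tag{25}
$$

*Proof:* The restriction map $x\mapsto\mathrm{col}\{T^mx\}$ is an isometry between the norms weighted by $(P_0^c)^{-1}$ and $\mathrm{diag}(P_0^m)^{-1}$. Part 3 of Theorem 1 therefore applies and gives the first inequality in (24).

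Omit the index $m$. Write $J=J_k$, and $J(\cdot,\cdot)$ for its symmetric bilinear form. The symbol $\lesssim$ hides constants that depend only on $d$ and the mesh regularity.

*Step 1: weights.* Let $\mathcal G$ be the set of vertices supporting $g$. Let $\Lambda$ be the mollification, at radius $\ell$, of

$$
\min\big\{(\mathrm{dist}(\cdot,\mathcal G)/\ell-1)_+,\ \omega/\ell-3\big\}.
$$

Then $\Lambda=0$ on $\mathcal G$, $|\nabla\Lambda|\le1/\ell$ and $|\nabla^2\Lambda|\lesssim1/\ell^2$. Since $h\le\ell$, we have $\Lambda=\omega/\ell-3$ on every element touching $\partial\Omega_m$.

Put $\Psi=\mathrm{diag}(e^{\Lambda(p_i)})$, where $p_i$ are the vertices, and write $A_t=\Psi^{-t}A\Psi^t$ for a matrix $A$. Let $K$ have entries $\int_{\Omega_m}\nabla\phi_i\cdot\nabla\phi_l$. For $|t|\le\alpha\le1$ we claim that

$$
|(M_t-M)\xi|_{D^{-1}}\lesssim\frac{\alpha h}{\ell}|\xi|_M,\qquad
|(K_t-K)\xi|_{D^{-1}}\lesssim\frac\alpha\ell|\xi|_K+\frac{\alpha}{\ell^2}|\xi|_M. \tag{26}
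$$

Let $h_i$ be the mesh size at $p_i$. For adjacent vertices, $q_{il}=e^{t(\Lambda(p_l)-\Lambda(p_i))}-1$ satisfies

$$
|q_{il}|\lesssim\alpha h_i/\ell,\qquad q_{il}=t\nabla\Lambda(p_i)\cdot(p_l-p_i)+O(\alpha h_i^2/\ell^2).
$$

The first bound in (26) follows because $M$ has nonnegative entries and row sums at most $D_{ii}$.

For the second, extend $\xi$ by zero at Dirichlet vertices. The rows of $K_t-K$ with $p_i\in\partial\Omega_m$ vanish. For the other rows,

$$
((K_t-K)\xi)_i=\sum_lK_{il}q_{il}(\xi_l-\xi_i)+\xi_i\sum_lK_{il}q_{il}.
$$

Here $|K_{il}|\lesssim D_{ii}/h_i^2$, and $\sum_lK_{il}(p_l-p_i)=0$ because affine functions are harmonic. The row is thus bounded by a constant times

$$
\alpha D_{ii}\Big(\ell^{-1}\sup_{\mathrm{supp}\,\phi_i}|\nabla\xi|+\ell^{-2}|\xi_i|\Big),
$$

where $\xi$ is identified with its FE function. Squaring, dividing by $D_{ii}$ and summing proves (26).

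*Step 2: decay of the optimal trajectory.* Let $X^{t,s}$ be obtained from $X$ by

$$
\xi_j\mapsto e^{s\beta\delta(k-j)}\Psi^t\xi_j,\qquad
\zeta_j\mapsto e^{s\beta\delta(k-j)}e^{t(\omega/\ell-3)}\zeta_j .
$$

Then $r_j(X^{t,s})=e^{s\beta\delta(k-j)}\Psi^t(r_j(X)+n_j)$, where

$$
n_j=\delta(S_t-S)\xi_j+(M_t-M)(\xi_j-\xi_{j-1})-(e^{s\beta\delta}-1)M_t\xi_{j-1}.
$$

The boundary part of $S$ commutes with $\Psi$, so $S_t-S=\lambda(K_t-K)+c(M_t-M)$. Also, $W^{-1}=\kappa D^{-1}/(\beta\delta)$, and $\beta\ell^2$ dominates each of $\lambda$, $ch^2$ and $h^2/\delta$. For $|t|,|s|\le\alpha$, (26) therefore gives

$$
|n_j|^2_{W^{-1}}\lesssim\alpha^2\kappa\big(\delta|\xi_j|^2_{S+\beta M}+|\xi_j-\xi_{j-1}|_M^2+\beta\delta|\xi_{j-1}|_M^2\big).
$$

By (14), $\sum_j|n_j|^2_{W^{-1}}\lesssim\alpha^2J(X)$ and $\sum_j|r_j|^2_{W^{-1}}\le2J(X)$.

The matrices $P_0$, $W$ and $H_j$ are diagonal. Hence the weights cancel in $J(X^{t,s},X^{-t,-s})$, which differs from $J(X)$ only by terms containing the $n_j$. In particular, the sensors contribute nothing to the difference. We can thus fix $\alpha$, depending only on the hidden constants, so that

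$$
J(X^{\alpha,s},X^{-\alpha,-s})\ge\tfrac12J(X)\qquad(s\in\{0,\alpha\}). \tag{27}
$$

Let $X_*=(\xi^*,\zeta^*)$ maximize $2g^T\xi_k-J(X)$, so that $J(X_*,X)=g^T\xi_k$ for all $X$. By (15), $\xi_k^*=P_kg$ and $J(X_*)=p$, where $p=g^TP_kg$. Apply (27) to $X=X_*^{\alpha,s}$. Since $\Psi g=g$, the left side equals $p$.

Put $\varepsilon=e^{-\alpha(\omega/\ell-3)}$, $X'=\varepsilon X_*^{\alpha,0}$ and $X''=\varepsilon X_*^{\alpha,\alpha}$. We have shown that

$$
J(X')\le2\varepsilon^2p,\qquad J(X'')\le2\varepsilon^2p. \tag{28}
$$

The interface values and fluxes of $X'$ are those of $X_*$. Those of $X''$ at time $j$ are $e^{\alpha\beta\delta(k-j)}$ times those of $X_*$.

*Step 3: the covariance.* The trajectory $X_*-X'$ has zero interface values and fluxes. Extend it by zero to the whole mesh. Its global residuals are the extensions of its local residuals, and the global diagonal matrix $W$ dominates the local one. Its centralized cost in (4) is therefore at most $J(X_*-X')$. Consequently,

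$$
p^c\ge2J(X_*,X_*-X')-J(X_*-X')=p-J(X')\ge(1-2\varepsilon^2)p .
$$

For $c_1$ large enough, this proves (24).

*Step 4: the truncation error.* In this step, $e,e^-,\tilde\eta$ denote the response to $\tau$ alone. The pair $(\xi^*_{j-1},\zeta_j^*)$ attains the second minimum in (19) at time $j$ with $x=\xi_j^*$. Polarizing that identity against $(e_j^-,e_{j-1},\tilde\eta_j)$ and using (8) gives

$$
(\xi_j^*)^TP_j^{-1}e_j=(\xi^*_{j-1})^TP_{j-1}^{-1}e_{j-1}+\kappa\big((\zeta_j^*)^TEe_j^-+\tilde\eta_j^TE\xi_j^*\big).
$$

Sum over $j$, express the interface quantities of $X_*$ through $X''$, and eliminate the fluxes. The result is

$$
g^Te_k=\kappa\sum_{j=1}^ke^{-\alpha\beta\delta(k-j)}\Big[\big(2G\xi_j''-M\xi''_{j-1}-r_j(X'')\big)^Te_j^--(M\xi_j'')^Te_{j-1}\Big].
$$

By (23), Minkowski's inequality and (15), every fixed vector $q$ satisfies

$$
\mathbb E[(q^Te_j^-)^2]^{1/2}\le\Gamma\kappa^{-1/2}|q|_{G^{-1}},\qquad
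\mathbb E[(q^Te_j)^2]^{1/2}\le\Gamma\kappa^{-1/2}|q|_{M^{-1}} .
$$

Using $G\ge M$, the Cauchy–Schwarz inequality in $j$, (14) and (28), we obtain

$$
\begin{aligned}
\mathbb E[(g^Te_k)^2]^{1/2}
&\lesssim\Gamma\sqrt\kappa\sum_{j=1}^ke^{-\alpha\beta\delta(k-j)}\big(|\xi_j''|_G+|\xi''_{j-1}|_M+|r_j(X'')|_{M^{-1}}\big)\\
&\lesssim\frac{\Gamma}{\sqrt{\beta\delta}}\Big(\frac{J(X'')}{\beta\delta}\Big)^{1/2}
\lesssim\frac{\Gamma\varepsilon\sqrt p}{\beta\delta}.
\end{aligned}
$$

Minkowski's inequality and (24) now give (25). No independence between $\tau$ and the noises has been used. ∎

**Remark 3.** Suppose $c>0$, $c\delta\le4(d+2)$, and the initial covariances satisfy (6). One may then take $\mu_m=c/4$ and $\beta=c/(4(d+2))$ for any set of vertex sensors. In this case $\ell^2\to4(d+2)\lambda/c$ as $h\to0$, so $\ell$ is comparable to the physical diffusion length.

If $c=0$, interior subdomains rely on (7b). With point sensors in $d\ge2$, the admissible $\beta$ may then decrease under mesh refinement. The constant $\Gamma$ may also depend on the discretization, but it affects only logarithmically the distance needed for a given accuracy. Theorem 2 makes no claim near $\partial\Omega_m$, where Theorem 1 still applies.

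## VII. A Heat Conduction Example

This section concerns the original filter [1, Algorithm 2]. Consider the heat equation on $(0,5)$ with $\lambda=1$, $c=0$ and Dirichlet ends. Use linear elements of unit length, $\delta=1/6$ and $L=1$. The subdomains are $(0,3)$ and $(2,5)$, and the sensors are at $1.52$ and $3.48$. Both nodes use the same process and measurement covariances $Q$ and $R$.

**Proposition 2.** This example satisfies assumptions A1 and A2 and the zero-stability condition of [1]. Nevertheless, the limiting error matrix of [1, Algorithm 2] has spectral radius greater than $3$ in each of the following cases:

1. for any $Q,R>0$ and all sufficiently large $\gamma$;
2. for a suitable fixed pair $Q,R>0$ and all $\gamma\ge1$.

*Proof:* Order the local states as $(x_1,x_2)$ and $(x_4,x_3)$. In the notation of [1], $M^{mm}+\delta S^{mm}=I$, and both nodes have

$$
A=\frac16\begin{pmatrix}4&1\\1&4\end{pmatrix},\qquad C=\frac1{25}\begin{pmatrix}12&13\end{pmatrix}.
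$$

The form is coercive and $(A,C)$ is observable. The zero-stability matrix $\tilde M_D^{-1}\tilde M_F$ has spectral radius $4/15$.

Let $K$ be the common limiting gain and $\iota=(0,1)^T$. The sum and the difference of the two local errors evolve according to

$$
Z_\pm(K)=(I-KC)\big(A\pm\tfrac16\,\iota\iota^T\big).
$$

Put $K_0=(40,-35)^T$ and $n=(13,-12)^T$. Then

$$
CK_0=1,\qquad Cn=0,\qquad An=K_0/6,\qquad (I-K_0C)\iota=-\tfrac85n .
$$

Hence $Z_\pm(K_0)n=\pm\frac{16}5n$. By continuity, it suffices to show that $K$ is close to $K_0$. In the basis $(K_0,n)$,

$$
A=\begin{pmatrix}4/3&1/6\\-5/2&0\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix},\qquad K_0=\begin{pmatrix}1\\0\end{pmatrix}.
$$

For the first case, $K$ is the steady-state Kalman gain of $(\gamma A,C)$. The eigenvalues of $(I-KC)A$ therefore have modulus less than $1/\gamma$. Since $(A,CA)$ is observable, the map from $K$ to the coefficients of the characteristic polynomial of $(I-KC)A$ is an affine bijection. As $(I-K_0C)A$ is nilpotent, $K\to K_0$ when $\gamma\to\infty$.

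For the second case, take $Q=I$ in the new basis. Every predicted covariance is at least $I$, so it can be written as

$$
\Sigma_{11}\begin{pmatrix}1\\s\end{pmatrix}\begin{pmatrix}1&s\end{pmatrix}+\begin{pmatrix}0&0\\0&t\end{pmatrix},\qquad\Sigma_{11}\ge1,\quad t\ge1 .
$$

The correction keeps $s$ and $t$ and replaces $\Sigma_{11}$ by a number at most $R$. If $|s|\le1$, the next prediction $\gamma^2APA^T+I$ has a parameter $s'$ with

$$
|s'|\le\frac{\gamma^2R\cdot\frac32\cdot\frac52}{\gamma^2/36}=135R .
$$

The limit does not depend on the initialization, so we may start from $s=0$. For $R\le1/135$, the limit then has $|s|\le135R$. The gain is $K=\Sigma_{11}(\Sigma_{11}+R)^{-1}(1,s)^T$, which tends to $K_0$ as $R\to0$, uniformly in $\gamma\ge1$. ∎

The example satisfies B1(a). With the same mesh, sensors and time step, and an admissible tuning, Algorithm 1 is therefore exponentially stable for every choice of positive definite covariances.

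## VIII. Conclusions

Scalar covariance boosting cannot always stabilize a Schwarz-based finite-element Kalman filter. Boosting through the interface, combined with Robin transmission, does so for every coercive self-adjoint second-order model with linear sensors. It needs neither local observability nor weak coupling, and it uses one exchange per time step. The same holds for an insulated body with connected subdomains and a single sensor. Under B2, the filter is also exponentially close to optimal in the interior of each subdomain.

Questions left open include sharp accuracy bounds near the boundaries, nonlinear sensors, and fields with growing modes.

## References

[1] G. Battistelli, L. Chisci, N. Forti, S. Selleri and G. Pelosi, "Decentralized consensus finite-element Kalman filter for field estimation," arXiv:1604.02392, 2016. Journal version: "Distributed finite-element Kalman filter for field estimation," *IEEE Trans. Autom. Control*, vol. 62, pp. 3309–3322, 2017. Numbering follows the arXiv version.

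[2] M. Farina and R. Carli, "Partition-based distributed Kalman filter with plug and play features," arXiv:1507.06820, 2015.

[3] Z. Hu, B. Chen, J. Wang, D. W. C. Ho, W.-A. Zhang and L. Yu, "Stability analysis of distributed estimators for large-scale interconnected systems: time-varying and time-invariant cases," arXiv:2411.06380, 2024.

[4] E. Ragnoli, M. Zayats, F. O'Donncha and S. Zhuk, "Localised sequential state estimation for advection dominated flows with non-Gaussian uncertainty description," arXiv:1712.00895, 2017.

[5] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

[6] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[7] S. Göttlich, M. Schaller and K. Worthmann, "Perturbations in PDE-constrained optimal control decay exponentially in space," *ESAIM Control Optim. Calc. Var.*, 2025.

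[8] X. Cheng, D. Sanz-Alonso and N. Waniorek, "Time-uniform accuracy of ensemble Kalman filters with localization," arXiv:2609.23927, 2026.

[9] P.-L. Lions, "On the Schwarz alternating method III: a variant for nonoverlapping subdomains," in *Third Int. Symp. on Domain Decomposition Methods for Partial Differential Equations*, SIAM, 1990.

[10] E. Burman, R. Durst, M. Fernández and J. Guzmán, "Loosely coupled, non-iterative time-splitting scheme based on Robin-Robin coupling: unified analysis for parabolic/parabolic and parabolic/hyperbolic problems," arXiv:2110.08181, 2021.

[11] M. J. Gander and K. Santugini-Repiquet, "Cross-points in domain decomposition methods with a finite element discretization," arXiv:1404.4698, 2014.

[12] X. Claeys and E. Parolin, "Robust treatment of cross points in optimized Schwarz methods," arXiv:2003.06657, 2020.

[13] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Autom. Control*, vol. 34, 1989.

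[14] C. Langbort, R. S. Chandra and R. D'Andrea, "Distributed control design for systems interconnected over an arbitrary graph," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[15] B. Hassibi, A. H. Sayed and T. Kailath, *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[16] J.-M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.
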